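# On the stability of the Gaussian characterization of distance covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance is singled out among weighted $L_2$ measures of dependence by rigid motion invariance and scale equivariance. The proof of Székely and Rizzo (2012) needs these properties only for Gaussian vectors. We determine how far that result can be made quantitative. Suppose that a weight satisfying their positivity, symmetry and integrability conditions has the two properties on Gaussian vectors up to a small relative error $\varepsilon$, and put $L=\log(1/\varepsilon)$. In fixed dimensions, after normalization, the resulting squared covariance is within $O((\log L)^2/L)$ of squared distance covariance on the correlation scale, uniformly over distributions with finite first moments. An example with finitely many atoms shows that this order cannot be improved. For samples of size two, the largest possible relative error is $(1+o(1))/L$. We also obtain the sharp results for $\alpha$-distance covariance, $0<\alpha<2$.

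## 1. Introduction

Distance covariance $\mathcal V(X,Y)$ (Székely et al., 2007) measures the dependence of $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ by a weighted $L_2$ norm of $f_{X,Y}-f_Xf_Y$, where $f$ denotes a characteristic function. Székely and Rizzo (2012) showed that rigid motion invariance and scale equivariance determine its weight up to a constant. Böttcher et al. (2018, Section 5) recovered this result for weight measures, using the Lévy–Khintchine formula. Both results assume exact invariance, and we know of no earlier quantitative version.

The argument of Székely and Rizzo proves more than their theorem states. By their Lemma 1, invariance for Gaussian vectors alone determines the covariance of every distribution. How much of this conclusion survives if the invariance is only approximate?

We show that it survives with a logarithmic error, and we find the exact order. For $p=q$, the worst error in squared distance correlation permitted by a Gaussian error $\varepsilon$ is of order
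$$\frac{(\log\log(1/\varepsilon))^2}{\log(1/\varepsilon)}.$$
In particular, no bound by a power of $\varepsilon$ is possible. Among the powers $|x|^\alpha$, Euclidean distance is the critical case: the power of the iterated logarithm is one for $\alpha<1$, two for $\alpha=1$, and zero for $\alpha>1$.

Logarithmic remainders are classical in Tauberian theory for the Laplace transform; see Freud (1951), Frennemo (1966) for several variables, and Korevaar (2004, Chapter VII). Our Lemma 1 uses the Fourier method of that theory (Ganelius, 1971). The additional work here is to make the estimate uniform over distributions, to construct weights and distributions that attain it, and to find the exact constant for two-point samples. The four-point representation and Hilbert space interpretation of distance covariance that we use can be found in Lyons (2013) and Janson (2021).

## 2. Nearly equivariant covariances

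Fix $p,q\ge1$ and $0<\alpha<2$. As in Székely and Rizzo (2012), a *weight* is a positive measurable function $w(t,s)$ on $\mathbb R^p\times\mathbb R^q$, even in $t$ and in $s$, such that
$$\iint \min(1,|t|^2)\min(1,|s|^2)\,w(t,s)\,dt\,ds<\infty .$$
With $\varphi=f_{X,Y}-f_Xf_Y$, put
$$\mathrm{dCov}_w^2(X,Y)=\iint|\varphi(t,s)|^2w(t,s)\,dt\,ds .$$

Let $\omega_d$ be the multiple of $|t|^{-d-\alpha}$ on $\mathbb R^d$ for which
$$\int(1-\cos\langle t,x\rangle)\,\omega_d(t)\,dt=|x|^\alpha.$$
Write $\omega_1(t)=\frac\kappa2|t|^{-1-\alpha}$; for $\alpha=1$ we have $\kappa=2/\pi$. By homogeneity, the image of $\omega_d$ under $t\mapsto\langle t,x\rangle$ is $|x|^\alpha\omega_1$ for $x\neq0$.

The weight $w_\alpha(t,s)=\omega_p(t)\omega_q(s)$ gives the $\alpha$-distance covariance $\mathcal V(X,Y)$. We write $\mathcal V(X)=\mathcal V(X,X)$ and $\mathcal R^2(X,Y)=\mathcal V^2(X,Y)/(\mathcal V(X)\mathcal V(Y))$. When $p=q$, the correlation $\mathrm{dCor}_w$ is formed from $\mathrm{dCov}_w$ in the same way.

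Let $\mathcal W(\varepsilon)$ be the set of weights such that
$$\left|\mathrm{dCov}_w^2(b_1C_1X,b_2C_2Y)-(b_1b_2)^\alpha\mathrm{dCov}_w^2(X,Y)\right|\le\varepsilon\,(b_1b_2)^\alpha\mathrm{dCov}_w^2(X,Y)\tag{2.1}$$
for all **jointly Gaussian** $(X,Y)$, all $b_1,b_2>0$ and all orthogonal $C_1,C_2$, normalized by
$$\mathrm{dCov}_w^2(Ze_1,Ze_1)=\mathcal V^2(Ze_1,Ze_1).\tag{2.2}$$
Here $Z$ is standard normal and $e_1$ is the first basis vector of either space. Shift invariance is automatic, and $w_\alpha\in\mathcal W(\varepsilon)$.

For square integrable vectors, the Cauchy–Schwarz inequality gives
$$|\varphi(t,s)|\le \mathrm{const}\cdot\min(1,|t|)\min(1,|s|).\tag{2.3}$$
Hence, by dominated convergence, it makes no difference whether singular Gaussian laws are admitted in (2.1).

Throughout, $L=\log(1/\varepsilon)$ and $\hat f(\tau)=\int f(v)e^{-i\tau v}dv$. For $0<\delta\le1/4$, fix a smooth even function $\chi$, supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[-1+\delta,1-\delta]$. Define the Schwartz function $K$ by $\hat K=\chi$, and put $K_T(v)=TK(Tv)$.

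Implied constants may depend on $p,q,\alpha$ and on fixed auxiliary choices such as $\delta$ and $\chi$. They never depend on $\varepsilon$, $w$ or the distribution of $(X,Y)$.

For a function $f$ on $\mathbb R$ and a function $a$ on $\mathbb R^d$, put
$$\|f\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|f|,\qquad \|a\|=\Big\|v\mapsto e^{-\alpha v}\sup_{|t|=e^v}|a(t)|\Big\|_* .$$
Translation changes $\|f\|_*$ by a factor of at most two. Finally, for $x,y\ne0$, define
$$I_{x,y}(f_1,f_2)=\frac1{\kappa^2|x|^\alpha|y|^\alpha}\iint|\langle t,x\rangle\langle s,y\rangle|^\alpha f_1(\log|\langle t,x\rangle|)f_2(\log|\langle s,y\rangle|)\,w\,dt\,ds .$$
For $w=w_\alpha$ this equals $\int f_1\int f_2$. The function $g(v)=\kappa e^{-\alpha v}(1-\cos e^v)$ has integral one, and
$$\Psi_w(x,y):=\iint(1-\cos\langle t,x\rangle)(1-\cos\langle s,y\rangle)\,w\,dt\,ds=|x|^\alpha|y|^\alpha I_{x,y}(g,g).\tag{2.4}$$

## 3. Stability of the covariance

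Define
$$\Delta(L)=\begin{cases}L^{-\alpha}\log L,&0<\alpha<1,\\ L^{-1}(\log L)^2,&\alpha=1,\\ L^{-1},&1<\alpha<2.\end{cases}$$

**Theorem 1.** *There are $c,C,\varepsilon_0>0$, depending only on $p,q,\alpha$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

*(i) If $w\in\mathcal W(\varepsilon)$ and $E|X|^\alpha+E|Y|^\alpha<\infty$, then*
$$|\mathrm{dCov}_w^2(X,Y)-\mathcal V^2(X,Y)|\le C\Delta(L)\,\mathcal V(X)\mathcal V(Y).$$

*(ii) There are $w\in\mathcal W(\varepsilon)$, with $w_\alpha/3\le w\le2w_\alpha$, and a nonconstant random variable $\xi$ with finitely many values, such that $X=\xi e_1$ and $Y=\xi e_1$ satisfy*
$$\mathrm{dCov}_w^2(X,Y)-\mathcal V^2(X,Y)\ge c\Delta(L)\,\mathcal V(X)\mathcal V(Y).$$

*(iii) Let $p=q$. For nonconstant $X,Y$ in (i), we have $|\mathrm{dCor}_w^2(X,Y)-\mathcal R^2(X,Y)|\le C\Delta(L)$. In the example of (ii), $\mathrm{dCor}_w^2(2X,X)\le1-c\Delta(L)$, although $\mathcal R(2X,X)=1$.*

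We need three lemmas. The first two give the upper bound, and the third supplies the examples.

**Lemma 1.** *Let $w\in\mathcal W(\varepsilon)$ with $\varepsilon\le1/3$.*

*(a) For Gaussian pairs, $|\mathrm{dCov}_w^2-\mathcal V^2|\le3\varepsilon\mathcal V^2$.*

*(b) $\iint|a(t)b(s)|\,w\lesssim\|a\|\,\|b\|$.*

*(c) Uniformly in $x,y\neq0$, we have $|I_{x,y}(f_1,f_2)|\lesssim\|f_1\|_*\|f_2\|_*$ and, for $T,T'\ge1$,*
$$\Big|I_{x,y}(f_1*K_T,f_2*K_{T'})-\int f_1\int f_2\Big|\lesssim\varepsilon\,(TT')^2e^{\pi(T+T')/4}\|f_1\|_1\|f_2\|_1.\tag{3.1}$$

**Proof.** Let $\mu$ be the image of $(|t||s|)^\alpha w\,dt\,ds$ under $(t,s)\mapsto(\log|t|,\log|s|)$. For a Gaussian pair, let $G(v_1,v_2)$ be $e^{-\alpha(v_1+v_2)}$ times the mean of $|\varphi|^2$ over $|t|=e^{v_1}$, $|s|=e^{v_2}$. By (2.3), $G$ decays exponentially. Averaging (2.1) over $C_1,C_2$, with $b_i=e^{-z_i}$, gives
$$\Big|\int G(v-z)\,d\mu(v)-\mathrm{dCov}_w^2(X,Y)\Big|\le\varepsilon\,\mathrm{dCov}_w^2(X,Y),\qquad z\in\mathbb R^2.\tag{3.2}$$
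For the pair in (2.2), $G$ is bounded away from zero on some square. Thus $\mu$ is uniformly bounded on unit squares, which proves (b).

Choose a subsequence along which $\mu([-n,n]^2)/(4n^2)$ converges, and average (3.2) over $z\in[-n,n]^2$. The boundary effects are $O(1/n)$, and $\int G$ is a fixed multiple of $\mathcal V^2(X,Y)$. In the limit,
$$|c_w\mathcal V^2-\mathrm{dCov}_w^2|\le\varepsilon\,\mathrm{dCov}_w^2,$$
with $c_w$ independent of the Gaussian pair. By (2.2), $|c_w-1|\le\varepsilon$. This proves (a).

Apply (a) to $X=e^{-z}Z_1x$ and $Y=e^{-z'}Z_2y$, where $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho$. With $\sigma=e^{-z}\langle t,x\rangle$ and $\sigma'=e^{-z'}\langle s,y\rangle$,
$$|\varphi|^2=e^{-\sigma^2-\sigma'^2}(e^{-\rho\sigma\sigma'}-1)^2.$$
Divide by $\rho^2$ and let $\rho\to0$, as in Székely and Rizzo (2012). For $|\rho|\le1/2$ the quotient is dominated by $\sigma^2\sigma'^2e^{-(\sigma^2+\sigma'^2)/2}$. With $\gamma(v)=\exp((2-\alpha)v-e^{2v})$, we obtain
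$$\Big|I_{x,y}\big(\gamma(\cdot-z),\gamma(\cdot-z')\big)-\Big(\int\gamma\Big)^2\Big|\le3\varepsilon\Big(\int\gamma\Big)^2.\tag{3.3}$$
Since $w$ and $\gamma$ are positive, the first bound in (c) follows.

We have $\hat\gamma(\tau)=\frac12\Gamma(1-\frac\alpha2-\frac{i\tau}2)$. By Stirling's formula and Cauchy's estimates, $1/\hat\gamma$ and its first two derivatives are $O((1+|\tau|)e^{\pi|\tau|/4})$. Define $\ell_T$ by $\hat\ell_T(\tau)=\chi(\tau/T)/\hat\gamma(\tau)$, so that $K_T=\ell_T*\gamma$. The elementary inequality
$$\|\ell\|_1\le\|\hat\ell\|_1+\|\hat\ell''\|_1\tag{3.4}$$
gives $\|\ell_T\|_1\lesssim T^2e^{\pi T/4}$. Integrating the difference in (3.3) against $(f_1*\ell_T)(z)(f_2*\ell_{T'})(z')$ proves (3.1). □

If (2.1) were also assumed for all bounded pairs, the proof of (a) would give the error $3\varepsilon$ for those pairs too. The logarithmic loss is therefore the price of testing only Gaussian vectors.

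Let $(X_i,Y_i)$, $1\le i\le4$, be independent copies of $(X,Y)$. Put
$$r=\min(|X_1-X_2|,|X_3-X_4|),\qquad R=\max_{i,j}|X_i-X_j|,\qquad m_\lambda=\min(r,R/\lambda)^\alpha,$$
and define $r',R',m'_\lambda$ from the $Y_i$ in the same way. Also put
$$J(x,x')=|x|^\alpha+|x'|^\alpha-|x-x'|^\alpha.$$

**Lemma 2.** *If $E|X|^\alpha+E|Y|^\alpha<\infty$ and $\lambda,\lambda'\ge1$, then*
$$E\,m_\lambda m'_{\lambda'}\lesssim\frac{1+|\log(\lambda/\lambda')|}{\max(\lambda,\lambda')^\alpha}\,\mathcal V(X)\mathcal V(Y).$$

**Proof.** We first show that
$$\inf_zE\min(|X_1-z|,|X_2-z|)^{2\alpha}\lesssim\mathcal V^2(X).\tag{3.5}$$
We use two known facts. First, if $E|X|^\alpha<\infty$, then $\mathcal V^2(X)=\frac14ED^2$ (Janson, 2021), where
$$D=|X_1-X_4|^\alpha+|X_2-X_3|^\alpha-|X_1-X_3|^\alpha-|X_2-X_4|^\alpha.$$
Second, $J(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a map $\Phi$ into a Hilbert space (Schoenberg, 1938).

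Since $D=\langle\Phi(X_1)-\Phi(X_2),\Phi(X_3)-\Phi(X_4)\rangle$, the number $\mathcal V(X)$ is the Hilbert–Schmidt norm of the covariance operator of $\Phi(X)$. Writing $J=J(X_1,X_2)$, the corresponding norm of the second moment operator is $(EJ^2)^{1/2}$. The triangle inequality gives
$$(EJ^2)^{1/2}\le\mathcal V(X)+EJ<\infty.\tag{3.6}$$

If (3.5) fails, then after scaling there is a sequence of laws for which the infimum equals one and $\mathcal V(X)\to0$. After shifting, $\Pr(|X|>x)^2\le2x^{-2\alpha}$, so a subsequence converges weakly. By Fatou's lemma, $D=0$ almost surely under the limit law, and hence whenever all four points lie in its support. Taking the points $(x,x',x,x')$ shows that the limit is a point mass. Shift that point to the origin.

Now $J\to0$ in probability, so $EJ\le o(1)+o(1)(EJ^2)^{1/2}$ by the Cauchy–Schwarz inequality. Thus (3.6) gives $EJ^2\to0$.

On the other hand, partition $\mathbb R^p\setminus\{0\}$ into $N_p$ cones within which all angles are at most $\pi/3$. For $x,x'$ in the same cone, $J(x,x')\ge\min(|x|,|x'|)^\alpha$. Therefore $\Pr(J>u)\ge\Pr(|X|^\alpha>u)^2/N_p$ for $u>0$, and so $EJ^2\ge1/N_p$. This contradiction proves (3.5).

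Choose the origins so that the bound (3.5), and its analogue for $Y$, hold at $z=0$. Let $U_i=|X_i|^\alpha$ and $U_i'=|Y_i|^\alpha$ have tail functions $F$ and $G$, and put $\theta=\lambda^\alpha$, $\theta'=\lambda'^\alpha$. The variable $r$ is at most twice the second largest $|X_i|$, and $R$ is at most twice the largest. Hence
$$m_\lambda\le2^\alpha\sum_{i\ne j}\min(U_i,U_j/\theta).$$
For $i\ne j$ and $k\ne l$,
$$\Pr(U_i>x,\,U_j>\theta x,\,U'_k>y,\,U'_l>\theta'y)\le\min(F(x),G(y))\min(F(\theta x),G(\theta'y)).$$
Indeed, each of the four possible products on the right comes from two distinct observations. For instance, the bound $F(x)G(\theta'y)$ holds because both $U_i$ and $U_j$ exceed $x$, and one of $i,j$ differs from $l$.

Integrate over $x,y>0$. Let $F^{-1},G^{-1}$ be the decreasing inverses, extended by zero beyond one. We get
$$Em_\lambda m'_{\lambda'}\lesssim\int_0^\infty\!\!\int_0^\infty\min\Big(F^{-1}(u),\frac{F^{-1}(v)}\theta\Big)\min\Big(G^{-1}(u),\frac{G^{-1}(v)}{\theta'}\Big)du\,dv .$$
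By (3.5), $\int F^{-1}(u)^2u\,du=\frac12E\min(U_1,U_2)^2\lesssim\mathcal V^2(X)$, and similarly for $Y$. Substitute $v=zu$ and apply the Cauchy–Schwarz inequality in $L_2(u\,du)$. The double integral is then at most a constant times
$$\mathcal V(X)\mathcal V(Y)\int_0^\infty\min\Big(1,\frac1{\theta z}\Big)\min\Big(1,\frac1{\theta'z}\Big)dz=\mathcal V(X)\mathcal V(Y)\,\frac{2+|\log(\theta/\theta')|}{\max(\theta,\theta')}.\qquad\square$$

For the examples, fix a smooth function $A$ with compact support in $(1,\infty)$ and a cosine polynomial $P$ without constant term. Let $B$ be a continuous even function, possibly depending on $T$, such that $|(s\,d/ds)^jB(s)|\le M_jT^{j/2}$ for $s>0$ and $j\ge0$, with fixed constants $M_j$. A *packet* is a function on $\mathbb R^2$ of the form
$$A(x|t|/T)\,P(xt)\,B(xs),\qquad x>0,$$
or the same function with $t$ and $s$ interchanged.

**Lemma 3.** *Let $T=4L/(\pi(1-2\delta))$, and let $u\ge-1+\delta$ be a sum of at most $T$ packets. For all sufficiently small $\varepsilon$ there is $w\in\mathcal W(\varepsilon)$ such that, uniformly in $t,s$,*
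$$w(t,s)=w_\alpha(t,s)\big(1+u(t_1,s_1)+O(T^{-3})\big).$$

**Proof.** Put $\bar u(t,s)=\int u(e^zt,e^zs)K_T(z)\,dz$. Along a ray, in the logarithmic coordinate, a packet is either zero or a translate of
$$U(v)=A(e^v)B(ce^v)P(Te^v),\qquad c\ge0.$$
For $|\tau|\le T$ and each frequency $j\ge1$ of $P$, the phase $\pm jTe^v-\tau v$ has first derivative of modulus $\gtrsim T$ on the support, and all its derivatives are $O(T)$. Each integration by parts in $\hat U(\tau)$ therefore gains $T^{-1/2}$, uniformly in $c$. Hence $\hat U=O(T^{-5})$ on $[-T,T]$, so $U*K_T=O(T^{-4})$ and $\bar u=O(T^{-3})$.

It follows that $w=w_\alpha\,(1+(u-\bar u)(t_1,s_1))$ is a weight for small $\varepsilon$. It remains to show that
$$\mathrm{dCov}_w^2=(1+o(\varepsilon))\,\mathcal V^2\quad\text{uniformly over Gaussian pairs}.\tag{3.7}$$
This implies (2.1), and (2.2) is then achieved by a factor $1+o(\varepsilon)$.

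On a ray in $\mathbb R^{p+q}$, a Gaussian pair has
$$G(v):=e^{-2\alpha v}|\varphi(e^vt,e^vs)|^2=e^{-2\alpha v}\big(e^{-\sigma_1e^{2v}}-e^{-\sigma_2e^{2v}}\big)^2$$
for some $\sigma_1,\sigma_2\ge0$. In polar coordinates, $\mathcal V^2$ and $\mathrm{dCov}_w^2-\mathcal V^2$ are the integrals, against the same positive measure on the sphere, of
$$\int G(v)\,dv\qquad\text{and}\qquad\int u(e^vt_1,e^vs_1)\,(G-G*K_T)(v)\,dv .$$

The function $G$ is entire. For $\operatorname{Re}\zeta>0$, writing the difference as an integral over $\sigma$ gives
$$|e^{-\sigma_1\zeta}-e^{-\sigma_2\zeta}|\le\frac{|\zeta|}{\operatorname{Re}\zeta}\,|e^{-\sigma_1\operatorname{Re}\zeta}-e^{-\sigma_2\operatorname{Re}\zeta}|.$$
Consequently, for $|\theta|<\pi/4$,
$$|G(v+i\theta)|\le(\cos2\theta)^{\alpha-2}\,G(v+\tfrac12\log\cos2\theta).$$
Take $\theta=\pi/4-1/T$. Then $\|G(\cdot\pm i\theta)\|_1\lesssim T^2\|G\|_1$. Shifting the contour in $\hat G$ gives
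$$G-G*K_T=\sum_\pm G(\cdot\pm i\theta)*\ell_\pm,\qquad\hat\ell_\pm(\tau)=(1-\chi(\tau/T))\,e^{-\theta|\tau|}\,\mathbf 1\{\pm\tau<0\}.$$
By (3.4), $\|\ell_\pm\|_1\lesssim e^{-\pi(1-\delta)T/4}$. Since $|u|\lesssim T$, the relative error on every ray is
$$O\big(T^3e^{-\pi(1-\delta)T/4}\big)=O\big(T^3\varepsilon^{(1-\delta)/(1-2\delta)}\big)=o(\varepsilon).$$
This proves (3.7). □

**Proof of Theorem 1(i).** Take $\delta=1/4$ and $T=L/\pi$. Put
$$\begin{aligned}a(t)&=\operatorname{Re}\big[(e^{i\langle t,X_1\rangle}-e^{i\langle t,X_2\rangle})(e^{-i\langle t,X_3\rangle}-e^{-i\langle t,X_4\rangle})\big]\\&=4\sin\tfrac{\langle t,X_1-X_2\rangle}2\,\sin\tfrac{\langle t,X_3-X_4\rangle}2\,\cos\tfrac{\langle t,X_1+X_2-X_3-X_4\rangle}2,\end{aligned}$$
and define $b(s)$ likewise from the $Y_i$. The average of $|\varphi(\pm t,\pm s)|^2$ over the four choices of sign is $\frac14Ea(t)b(s)$. Thus
$$\mathrm{dCov}_w^2(X,Y)=\tfrac14E\iint a(t)b(s)\,w\,dt\,ds.\tag{3.8}$$
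The use of Fubini's theorem is justified at the end of the proof.

Define
$$\Theta(r,R)=\int_1^\infty\min(r,R/\lambda)^\alpha\lambda^{\alpha-2}\,d\lambda.$$
This equals $R^\alpha$ if $R\le r$. If $R\ge r>0$, it equals $rR^{\alpha-1}+r^\alpha\int_1^{R/r}\lambda^{\alpha-2}d\lambda$ and is at least $r^\alpha$. Comparing the norm with an integral against $|t|^{-1-\alpha}d|t|$ gives
$$\begin{aligned}\|\min(1,r|t|)\min(1,R|t|)\|&\lesssim\Theta(r,R)&&(r\le R),\\ \|\min(1,r|t|)\min(1,R^2|t|^2)\|&\lesssim\Theta(r,R)&&(\text{all } r,R\ge0).\end{aligned}\tag{3.9}$$

Put $a_z(t)=e^{-\alpha z}a(e^zt)$ and $Sa=\int a_zK_T(z)\,dz$. By (3.9), $\|a\|+\|Sa\|\lesssim\Theta(r,R)$. Differentiating the product formula for $a_z$ twice in $z$ shows that, for $|z|\le1$,
$$\big|a-\tfrac12(a_z+a_{-z})\big|\lesssim\min(1,r|t|)\min(1,R|t|)\min(1,z^2+z^2R^2|t|^2).$$
The kernel $K_T$ is even, and $\int z^2|K_T|\lesssim T^{-2}$. In particular, the range $|z|>1$ contributes $O(T^{-2}\|a\|)$ to $\|a-Sa\|$. Therefore
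$$\|a-Sa\|\lesssim T^{-2}\Theta(r,R)+\Theta(r,R/T)\lesssim\Theta(r,R/T).$$
The same estimates hold for $b$. Put $\Lambda=\iint Sa(t)\,Sb(s)\,(w-w_\alpha)$. Lemma 1(b) gives
$$\Big|\iint ab\,(w-w_\alpha)\Big|\lesssim\Theta(r,R/T)\Theta(r',R')+\Theta(r,R)\Theta(r',R'/T)+|\Lambda|.\tag{3.10}$$

We have $\Theta(r,R/T)=T^{1-\alpha}\int_T^\infty m_\lambda\lambda^{\alpha-2}d\lambda$. By Lemma 2, each of the first two terms of (3.10) has expectation at most a constant times
$$\mathcal V(X)\mathcal V(Y)\;T^{1-\alpha}\int_T^\infty\lambda^{\alpha-2}\int_1^\infty\frac{1+|\log(\lambda/\lambda')|}{\max(\lambda,\lambda')^\alpha}\,\lambda'^{\,\alpha-2}\,d\lambda'\,d\lambda .$$
Splitting at $\lambda'=\lambda$ shows that the inner integral is $O(\Delta(\lambda))$ in each of the three ranges of $\alpha$. The whole expression is therefore $O(\Delta(T))\mathcal V(X)\mathcal V(Y)$.

It remains to estimate $\Lambda$. The function $a$ is a sum of four terms $\pm(1-\cos\langle t,x\rangle)$ with $|x|\le R$. Applying $S$ replaces $g$ by $g*K_T$ in (2.4). So (3.1) gives
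$$|\Lambda|\lesssim\varepsilon^{1/2}T^4(RR')^\alpha\lesssim\varepsilon^{1/3}(RR')^\alpha.$$
Fix $\alpha/2<\beta<\beta_0<\min(\alpha,1)$. The definition of $\Theta$ gives $\Theta(r,R)\lesssim r^{\beta_0}R^{\alpha-\beta_0}$, so Lemma 1(b) also gives $|\Lambda|\lesssim(rr')^{\beta_0}(RR')^{\alpha-\beta_0}$. A geometric mean of the two bounds yields
$$|\Lambda|\lesssim\varepsilon^{(1-\beta/\beta_0)/3}(rr')^\beta(RR')^{\alpha-\beta}.$$
Now $r^\beta R^{\alpha-\beta}\le\beta\int_1^\infty m_\lambda\lambda^{\alpha-\beta-1}d\lambda$, and Lemma 2 with $Y=X$ gives $(Em_\lambda^2)^{1/2}\lesssim\lambda^{-\alpha/2}\mathcal V(X)$. Since $\beta>\alpha/2$, Minkowski's inequality shows that $r^\beta R^{\alpha-\beta}$ has $L_2$ norm $O(\mathcal V(X))$. Hence
$$E|\Lambda|\lesssim\varepsilon^{(1-\beta/\beta_0)/3}\,\mathcal V(X)\mathcal V(Y)\lesssim\Delta(L)\,\mathcal V(X)\mathcal V(Y).$$
The same $L_2$ bound shows that $E\|a\|\|b\|<\infty$, which justifies (3.8). □

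**Proof of Theorem 1(ii).** We apply Lemma 3 with $\delta=1/4$, so that $T=8L/\pi$, and with $P(t)=-\frac12\cos t$. Choose $A$ nonzero, with $0\le A\le1$ and support in $(2,8)$. Put $c_A=\int A(|t|)\omega_1(t)\,dt$. The functions $u$ below satisfy $|u|\le1/2$, which gives the stated bounds on $w$.

Take positive numbers $x_1,\dots,x_n$ with $x_{j+1}\ge4x_j$. Let $\xi=x_j$ with probability $\eta x_j^{-\alpha}$, and let $\xi=0$ otherwise. As $\eta\to0$ with the other parameters fixed,
$$\varphi(t,s)/\eta\to\sum_jx_j^{-\alpha}(e^{ix_jt_1}-1)(e^{ix_js_1}-1),$$
with domination of the form (2.3). Put
$$a_{jl}(t)=1-\cos x_jt-\cos x_lt+\cos(x_j-x_l)t.$$
Then $\eta^{-2}\mathcal V^2(X,Y)$ and $\eta^{-2}\iint|\varphi|^2u(t_1,s_1)\,w_\alpha$ converge, respectively, to
$$H=\sum_{j,l}\frac{J(x_j,x_l)^2}{(x_jx_l)^\alpha},\qquad H_u=\sum_{j,l}\frac1{(x_jx_l)^\alpha}\iint_{\mathbb R^2} a_{jl}(t)a_{jl}(s)\,u(t,s)\,\omega_1(t)\omega_1(s)\,dt\,ds .$$
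For $0<x\le x'$ and $\beta=\min(\alpha,1)$, we have
$$x^\beta x'^{\,\alpha-\beta}\le J(x,x')\le3x^\beta x'^{\,\alpha-\beta}.\tag{3.11}$$
Since $2\beta>\alpha$, this gives $4n\le H\lesssim n$. Also $\mathcal V^2(X,Y)=\mathcal V(X)\mathcal V(Y)$, and the remainder in Lemma 3 causes a relative error of only $O(T^{-3})$. It therefore suffices to arrange that
$$H_u\gtrsim n\Delta(T)\tag{3.12}$$
and then take $\eta$ small.

*The case $\alpha\le1$.* Let $x_j=4^j$, and let $n$ be the largest integer with $4^n\le\sqrt T$. For a function $B$ with $|B|\le1$, chosen below, put
$$u(t,s)=-\tfrac12\sum_{k=1}^nA(x_k|t|/T)\cos(x_kt)\,B(x_ks).$$
The summands have disjoint supports. For an integer $m$, the integral
$$\int A(x_k|t|/T)\cos(mt)\,\omega_1(t)\,dt$$
equals $c_A(x_k/T)^\alpha$ if $m=0$. Otherwise it decays faster than every power of $T$, because $T/x_k\ge\sqrt T$.

Since $3$ divides $x_j-x_l$, we never have $|x_j-x_l|=x_k$. The constant term of $a_{jl}(t)\cos x_kt$ is thus $-\frac12(\mathbf 1\{j=k\}+\mathbf 1\{l=k\})$. Using $\int|a_{jl}|\omega_1\le2(x_jx_l)^{\alpha/2}$ to bound the other terms, we obtain
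$$H_u=\frac{c_A}{2T^\alpha}\sum_{k,l}Q_{kl}+O(T^{-3}),\qquad Q_{kl}=x_l^{-\alpha}\int a_{kl}(s)B(x_ks)\,\omega_1(s)\,ds .$$

For $\alpha<1$, take $B=1$. By (3.11), all $Q_{kl}$ are positive, and $Q_{kl}\ge1$ for $l\le k$. Hence $H_u\gtrsim n^2T^{-\alpha}$, which is (3.12).

For $\alpha=1$, take $B(s)=\chi(s/(2\sqrt T))\sin|s|$, and write
$$a_{kl}(s)=(1-\cos x_ks)(1-\cos x_ls)+\sin x_ks\,\sin x_ls .$$
The first product contributes at most $2$ in absolute value to $Q_{kl}$. The second contributes at most $1$ in absolute value over $|s|>1/x_l$. On $|s|\le1/x_l$ the cutoff equals one, and the contribution is
$$\frac2{\pi x_l}\int_0^{1/x_l}\frac{\sin^2(x_ks)\sin(x_ls)}{s^2}\,ds\ge\frac1\pi\int_0^{4^{k-l}}\frac{\sin^2\tau}\tau\,d\tau\gtrsim\max(k-l,0).$$
Thus $\sum Q_{kl}\gtrsim n^3$ for large $n$. Hence $H_u\gtrsim n^3/T$, which is (3.12).

*The case $\alpha>1$.* Take $n=2$, $x_1=1$, $x_2=T$, and the single packet $u(t,s)=-\frac12A(|t|)\cos Tt$. Up to errors smaller than every power of $T$, the integrals $\int a_{jl}(t)\,u\,\omega_1(t)\,dt$ for $(j,l)=(1,1),(2,2),(1,2)$ are
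$$0,\qquad\frac{c_A}2,\qquad\frac14\int(1-\cos t)A(|t|)\,\omega_1(t)\,dt>0.$$
By (3.11), $H_u\gtrsim T^{-\alpha}J(1,T)\ge T^{-1}$. This proves (3.12). □

**Proof of Theorem 1(iii).** The upper bound follows by applying (i) to $(X,Y)$, $(X,X)$ and $(Y,Y)$.

For the lower bound, repeat the preceding calculation for the pairs $(2X,X)$ and $(2X,2X)$. The frequencies in $t$ are now $0$, $2x_j$ and $2|x_j-x_l|$. For $\alpha\le1$ these are integers different from every $x_k$. For $\alpha>1$ they are at distance at least $T-2$ from $T$. In either case the analogue of $H_u$ is $O(T^{-3})$, while that of $H$ is at least $4$.

For small $\eta$, both pairs therefore have $\mathrm{dCov}_w^2=(1+O(T^{-3}))\mathcal V^2$. Together with (ii), this gives
$$\mathrm{dCor}_w^2(2X,X)\le(1+O(T^{-3}))(1+c\Delta(L))^{-1/2}.$$
Decreasing $c$ completes the proof. □

## 4. Equivalent definition and the exact constant

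Expanding (3.8) shows that, for bounded $X$ and $Y$,
$$\mathrm{dCov}_w^2(X,Y)=E\Psi_w(X_1-X_2,Y_1-Y_2)+E\Psi_w(X_1-X_2,Y_3-Y_4)-2E\Psi_w(X_1-X_2,Y_1-Y_3).$$
Thus $\Psi_w(x,y)$ takes the place of the product $|x|^\alpha|y|^\alpha$ in the distance formula for $\mathcal V^2$. Moreover, $\Psi_w(x,y)/4$ is the value of $\mathrm{dCov}^2_w$ at the empirical law of two observations that differ by $(x,y)$. Its worst relative error has an exact asymptotic constant, which does not depend on the dimensions.

**Theorem 2.** *For fixed $p,q$ and $0<\alpha<2$, as $\varepsilon\to0$,*
$$\sup_{w\in\mathcal W(\varepsilon)}\ \sup_{x,y\ne0}\left|\frac{\Psi_w(x,y)}{|x|^\alpha|y|^\alpha}-1\right|=(1+o(1))\,\frac{2\kappa}\alpha\Big(\frac\pi{4L}\Big)^\alpha .$$
*For $\alpha=1$ the right side is $(1+o(1))/\log(1/\varepsilon)$.*

The next lemma describes the part of $g$ that (3.1) does not control.

**Lemma 4.** *Put $h_T=g-g*K_T$ and $\psi(v)=\kappa e^{-\alpha v}(1-\chi(e^v))$. As $T\to\infty$,*
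$$\|T^\alpha h_T(v+\log T)+\psi(v)\cos(Te^v)\|_*\to0.$$
*In particular, $\|h_T\|_*\lesssim T^{-\alpha}$.*

**Proof.** We have
$$T^\alpha h_T(v+\log T)=T^\alpha\int\big[g(v+\log T)-g(v+\log T+z/T)\big]K(z)\,dz .$$
The part with $|z|>T$ has norm $o(1)$, since $K$ is a Schwartz function. For the remaining part, use $|g(v)|\lesssim e^{-\alpha v}$, $|g''(v)|\lesssim e^{(2-\alpha)v}$ and the evenness of $K$. They bound it by a constant times $\min(e^{-\alpha v},e^{(2-\alpha)v})$, independently of $T$. It is therefore enough to prove uniform convergence for bounded $v$.

For such $v$ and $|z|\le T$,
$$T^\alpha g(v+\log T+z/T)=\kappa e^{-\alpha v}\big(1-\cos(Te^v+ze^v)\big)+O((1+z^2)/T).$$
The claim follows from $\int\cos(Te^v+ze^v)K(z)\,dz=\chi(e^v)\cos(Te^v)$. □

**Proof of Theorem 2.** *Upper bound.* Put
$$T=4(1-2\delta)L/\pi,\qquad g_0=g*K_{\delta T},\qquad g_1=g*K_T,\qquad I=I_{x,y}.$$
All the following estimates are uniform in $w,x,y$. By bilinearity,
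$$I(g,g)=\big[I(g_0,g_1)+I(g_1,g_0)-I(g_0,g_0)\big]+I(h_T,g_0)+I(g_0,h_T)+I(h_{\delta T},h_{\delta T}).$$
Since $\pi(T+\delta T)/4\le(1-\delta)L$, the bracket is $1+O(T^4\varepsilon^\delta)$ by (3.1). By Lemmas 1(c) and 4, the last term is $O(T^{-2\alpha})$, and so is the cost of replacing $g_0$ by $g$ in the two middle terms.

Because $w$ and $g$ are non-negative, Lemma 4 gives
$$T^\alpha|I(h_T,g)|\le I(\psi(\cdot-\log T),g)+o(1).$$
The function $\psi$ is a Schwartz function, so $\|\psi-\psi*K_{\delta T}\|_*\to0$. We may therefore convolve both arguments on the right with $K_{\delta T}$ at a cost $o(1)$. By (3.1), the right side tends to
$$\int\psi\le\frac{\kappa}{\alpha(1-\delta)^{\alpha}}.$$
The term $I(g,h_T)$ is treated in the same way. Hence
$$|I(g,g)-1|\le\Big(\frac{2\kappa}{\alpha(1-\delta)^\alpha}+o(1)\Big)T^{-\alpha}.$$
Use (2.4), let $\varepsilon\to0$, and then let $\delta\to0$.

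*Lower bound.* Take $T$ as in Lemma 3, $0\le A\le1$, and
$$P(t)=2(1-\delta)\sum_{j=1}^N(-1)^j(1-j/N)\cos jt .$$
Since the Fejér kernel is non-negative, $P\ge-1+\delta$. The two packets in
$$u(t,s)=A(|t|/T)P(t)\chi(s/\sqrt T)+A(|s|/T)P(s)\chi(t/\sqrt T)$$
have disjoint supports, so Lemma 3 applies.

The constant term of $(1-\cos t)P(t)$ is $(1-\delta)(1-1/N)$. Its other terms, integrated against $A(|t|/T)\omega_1(t)$, give $o(T^{-\alpha})$. Also $\int(1-\cos s)\chi(s/\sqrt T)\omega_1(s)\,ds\to1$. Therefore
$$\Psi_w(e_1,e_1)-1=\Big(2(1-\delta)(1-1/N)\int A(|t|)\,\omega_1(t)\,dt+o(1)\Big)T^{-\alpha}.$$
After taking $\varepsilon\to0$, let $N\to\infty$ and $\delta\to0$, and let $A$ increase to the indicator of $(1,\infty)$. The integral tends to $\kappa/\alpha$, which proves the theorem. □

## 5. Summary

Among positive, even weights satisfying the integrability condition, the characterization of distance covariance by its invariance on Gaussian vectors is stable, but only logarithmically. In fixed dimensions and under finite $\alpha$-th moments, a Gaussian error $e^{-L}$ permits an error on the correlation scale of exact order $L^{-\alpha}\log L$ for $\alpha<1$, $L^{-1}(\log L)^2$ for $\alpha=1$, and $L^{-1}$ for $\alpha>1$. These orders are attained by weights within constant factors of $w_\alpha$ and by distributions with finitely many atoms. For ordinary distance covariance and samples of size two, the largest relative error is asymptotic to $1/L$.
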